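# Lifted Inference over Ordered Domains with Predecessor Relations in Polylogarithmic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study weighted first-order model counting (WFOMC) over a linearly ordered domain with access to the first $k$ predecessor relations. Existing algorithms visit the $n$ domain elements one at a time and take time $n^{O(p)}$, where $p$ is the number of cells. We show that for Markov logic networks with two-variable quantifier-free formulas, the logarithm of the count can be computed to additive error $\varepsilon$, deterministically, in time polynomial in $\log n$ and $\log(1/\varepsilon)$. Hard formulas, cyclic predecessors, monadic second-order constraints, unary evidence and unary cardinality constraints are all allowed. The algorithm rests on a structure theorem: a typical model consists of a bounded number of phases, and inside a phase only the arrangement of polylogarithmically many exceptions affects the long-range weight. We also show that one cardinality constraint on a binary predicate makes the problem NP-hard.

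## 1 Introduction

Lifted inference answers probabilistic queries about a relational model without grounding it. Its main tool is *weighted first-order model counting* (WFOMC), and its usual goal is a running time polynomial in the domain size $n$.

Many domains are sequences. A model of an event log, for example, may contain the soft rules

$$Attack(x)\land Pred_1(x,y)\Rightarrow Attack(y),\qquad Attack(x)\land x\le y\land Link(x,y)\Rightarrow Alert(y).$$

The first relates neighbours and the second relates events at any distance. Tóth and Kuželka [17] proved that two-variable logic remains tractable with a linear order. Zou et al. [23] built the predecessor relations $Pred_1,\dots,Pred_k$ into the order axiom. Their algorithm, IncrementalWFOMC2, uses $O(p^{k+1}n^p)$ arithmetic operations, where $p$ is the number of cells.

However, a long sequence is specified by only $\log n$ bits, and two special cases suggest that polynomial time in $n$ is far from optimal. If all rules relate nearby elements, repeated squaring of a transfer matrix needs $O(\log n)$ multiplications. If no rule mentions the order, the count is a closed-form sum over a fixed number of indices. Neither shortcut applies to the example, where the weight of a world depends on the relative order of all pairs of elements.

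In this paper, we show that the dependence on $n$ can be made polylogarithmic for every two-variable Markov logic network over an ordered domain with predecessor relations. The first $b$ bits of the partition function, or of a marginal probability, can be computed in time $(b+\log n)^{O(1)}$ (Theorem 5 and Corollary 6). This is an exponential improvement in $n$. With rational weights and $b=O(n^2)$, it also recovers exact inference in polynomial time.

The reason is a structural property of these models (Theorem 2). Two local patterns whose relative order affects the weight cannot alternate often in a typical world. A typical world therefore splits into a constant number of phases, however long it is.

The result needs non-negative weights. It does not cover existential or counting quantifiers over arbitrary binary predicates, because their standard elimination introduces negative weights. Section 6 shows that it cannot be extended to cardinality constraints on binary predicates unless P = NP.

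## 2 Related Work

WFOMC is polynomial in $n$ for two-variable logic [20, 21], also with counting quantifiers [10], and is $\#\mathrm P_1$-hard with three variables [3]. Ordered domains were treated in [17, 15, 23], and the recent account [18] retains the bound $O(p^{k+1}n^p)$. To our knowledge, no published algorithm for general ordered models, exact or with a relative-error guarantee, runs in time sublinear in $n$.

Phase separation caused by order-dependent pair weights is known in particular systems, notably the ABC model [8]. The closest structural result we know is Bodart's theorem that every rational subset of the Heisenberg group is the image of a bounded regular language [4]. That theorem finds one simple word for each group element, whereas we must control almost all words by weight. Our encoding uses loop erasure, as [4] does.

We borrow several other ideas: the counting of walks by last exits [19, 22], the arch factorization of words [9], the displacement of a point along a direction of positive curvature in integer quadratic programming [12, 1], and Doignon's parity argument [7].

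## 3 Preliminaries

Bold symbols denote vectors, $|\mathbf y|$ is the sum of the absolute values of the entries, and $\boldsymbol\delta_c$ is a basis vector. Minima and inequalities of vectors are entrywise.

The sentence and its weights are fixed, and all constants may depend on them. The input contains $n$ in binary and an accuracy $\varepsilon\le 1/2$. Put $\ell=\lceil\log(n/\varepsilon)\rceil$. We call a computation *fast* if it takes $\ell^{O(1)}$ bit operations.

### 3.1 Weighted First-Order Model Counting

Each predicate $P$, of arity one or two, has weights $w(P)$ and $\bar w(P)$. The weight of a world is the product of $w$ over its true ground atoms and $\bar w$ over its false ones. $\mathsf{WFOMC}(\Gamma,n,w,\bar w)$ is the total weight of the models of $\Gamma$ over $[n]=\{1,\dots,n\}$.

We assume that the weights are non-negative reals whose first $b$ bits are computable in time polynomial in $b$. Rationals and their exponentials qualify. Real numbers are carried to $\ell^{O(1)}$ bits. Finitely many facts about fixed real constants, such as their signs, are built into the algorithm.

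### 3.2 Ordered Markov Sentences

The axiom $Linear(\le,Pred_1,\dots,Pred_k)$ says that $\le$ is a linear order and that $Pred_s(x,y)$ holds when $y$ lies $s$ places after $x$. We also allow the cyclic versions of these relations.

**Definition 1.** An *ordered Markov sentence* has the form

$$\Gamma=\big(\forall x\forall y:\psi(x,y)\big)\land\chi\land\mathcal C\land Linear(\le,Pred_1,\dots,Pred_k),$$

where

- $\psi$ is quantifier-free and has no constants;
- $\chi$ is a monadic second-order (MSO) sentence over the unary predicates, the order and the predecessor relations;
- $\mathcal C$ is a fixed list of constraints $\sum_P m_P|P|\le t$ on unary predicates, with fixed integers $m_P$. The integers $t$ are part of the input, and we may assume $|t|=O(n)$.

A soft formula $\alpha(x,y)$ of a Markov logic network [16] is encoded by $Aux(x,y)\Leftrightarrow\alpha(x,y)$, with a positive weight on $Aux$. So every network with two-variable quantifier-free formulas, hard or soft, gives an ordered Markov sentence.

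### 3.3 Cells

A *cell* is a truth assignment to the unary and reflexive atoms of one element. Fix the order $1<\dots<n$ and the cells $\tau_1,\dots,\tau_n$. The remaining atoms of different pairs are then independent, so, as in [17, 23],

$$\mathsf{WFOMC}(\Gamma,n,w,\bar w)=n!\sum_{\tau\models\chi\land\mathcal C}\ \prod_{a}\widehat w_{\tau_a}\prod_{a<b}\rho_{ab}.\tag{1}$$

Here $\widehat w_{\tau_a}$ is the weight of the cell, or $0$ if it violates $\psi(a,a)$. The factor $\rho_{ab}$ is the weighted count of $\psi(a,b)\land\psi(b,a)$, given the two cells and the order and predecessor atoms.

Call a pair $a<b$ *near* if $b-a\le k$ or $b-a\ge n-k$. For all other pairs, $\rho_{ab}$ is a number $\widehat r_{\tau_a\tau_b}$ that depends only on the cells. We assume $n>2k+2$, since smaller domains can be treated directly.

### 3.4 Tools

We use three classical results.

- An MSO-definable set of finite words is regular [5].
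- In fixed dimension, integer linear programs can be solved in polynomial time [11].
- In fixed dimension, the sum of a rational polynomial over the integer points of a rational polytope can be computed in time polynomial in the input size and the degree [2, 6].

## 4 The Phases of a Typical Model

We first restate (1) as a sum over walks. A *tree with back edges* is a finite rooted tree, directed away from its root $o$, with additional edges that lead from a vertex to itself or to an ancestor. We call these back edges *letters* and write $\Sigma$ for their set. Each letter $c$ closes one cycle $\gamma_c$ with the tree.

The *count vector* $\mathbf y\in\mathbb N^\Sigma$ of a walk records how often it uses each letter. The *class* $(u,v,\mathbf y)$ is the set of walks from $u$ to $v$ with count vector $\mathbf y$. It is *feasible* if it is non-empty. A *factor* of a walk is a contiguous subwalk.

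Let $B$ be an antisymmetric bilinear form on $\mathbb R^\Sigma$. If a walk $U$ uses the letters $c_1,c_2,\dots$ in this order, put

$$\operatorname{area}(U)=\sum_{i<j}B(c_i,c_j).$$

The *weight* of $U$ is $e^{\operatorname{area}(U)}$, and $\Omega(u,v,\mathbf y)$ is the total weight of a class.

**Proposition 1.** For every ordered Markov sentence there are a tree with back edges, a form $B$, a polynomial $f$ of degree at most two and an integer matrix $M_0$ such that

$$\mathsf{WFOMC}(\Gamma,n,w,\bar w)=n!\sum_{\mathbf y\in\mathbb N^\Sigma:\ M_0\mathbf y\le\mathbf t_0}e^{f(\mathbf y)}\,\Omega(o,o,\mathbf y).\tag{2}$$

The vector $\mathbf t_0$ can be computed fast and has entries $O(n)$. Every $\mathbf y$ in the sum satisfies $|\mathbf y|\le n+1$.

The proof is in Appendix A. Letters $c$ and $d$ *commute* if $B(c,d)=0$.

**Definition 2.** A count vector $\mathbf y$ is *$L$-tame* if every letter $c$ with $y_c>L$ commutes with all letters in the support of $\mathbf y$. An *$L$-phase* is a walk with an $L$-tame count vector.

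Every factor of an $L$-phase is an $L$-phase. An $L$-phase has area $O(L^2)$, whatever its length.

**Theorem 2.** Fix a tree with back edges and a form $B$. There are a constant $C$ and a bound $L=\ell^{O(1)}$ with the following property. In every class $(u,v,\mathbf y)$ with $|\mathbf y|\le n+1$, the walks that are not concatenations of at most $C$ $L$-phases carry at most an $\varepsilon$ fraction of the weight.

The proof is in Appendix B. The idea is that if non-commuting letters occur in the pattern $c\dots a\dots c\dots a$, then shifting copies of both letters gains area in one of two opposite directions. The difficulty is that a copy of $c$ may be impossible to move, because a long part of the walk is attached to its cycle. We first empty such parts at small cost.

## 5 A Polylogarithmic-Time Algorithm for the General Linear Order Axiom

### 5.1 The Weight of a Phase

An *excursion* at a vertex $z$ is a non-empty factor that starts and ends at $z$ and visits only proper descendants of $z$ in between. Given $D\subseteq\Sigma$, an excursion is *pure* if all its letters lie in $D$. A walk is *reduced* if it has no pure excursion. Let $K_D(u,v,\mathbf s)$ be the total weight of the reduced walks in the class $(u,v,\mathbf s)$.

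**Lemma 3.** Let $\mathbf y$ be $L$-tame and let $D=\{c:y_c>L\}$. Then

$$\Omega(u,v,\mathbf y)=\sum_{\mathbf s}K_D(u,v,\mathbf s)\prod_{z}\frac{(\sigma_z-1+X_z)!}{(\sigma_z-1)!\,\prod_{\operatorname{head}(c)=z}x_c!}.\tag{3}$$

The sum is over feasible $\mathbf s\le\mathbf y$ that agree with $\mathbf y$ outside $D$, and

- $\mathbf x=\mathbf y-\mathbf s$ and $X_z=\sum_{\operatorname{head}(c)=z}x_c$;
- $\sigma_z$ is the number of visits to $z$ of a walk in $(u,v,\mathbf s)$, plus the sum of $x_c$ over the letters with $z\in\gamma_c$ and $z\ne\operatorname{head}(c)$;
- a factor with $\sigma_z=0$ is read as $1$ if $X_z=0$, and as $0$ otherwise.

Only vectors with $|\mathbf s|=O(L)$ contribute. Their coefficients $K_D$ can be computed fast when $L=\ell^{O(1)}$.

*Proof.* Any two excursions are nested or share no edge occurrence. Deleting the maximal pure excursions from a walk leaves a reduced walk, its *skeleton*. Conversely, the walks with a given skeleton are obtained, each exactly once, by inserting a sequence of pure excursions at each vertex visit. The inserted letters commute with every letter present, so the area does not change.

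A pure excursion ending with $c$ consists of the cycle $\gamma_c$, with a sequence of pure excursions inserted at each of its vertices other than $\operatorname{head}(c)$. Process the vertices from the root downwards. At $z$ there are $\sigma_z$ places for insertion. We distribute $X_z$ excursions among them and choose their last letters. This gives the factor for $z$ in (3).

A walk can enter the subtree of $z$ only through $z$. Hence each occurrence of a letter either ends an excursion or makes the first visit to its head, and the latter happens $O(1)$ times. Every excursion of the skeleton contains a letter outside $D$. There are $O(L)$ occurrences of such letters, and each lies in $O(1)$ excursions. Thus $|\mathbf s|=O(L)$.

A finite automaton recognizes reduced walks by recording, for each open excursion, whether it is pure so far. We compute $K_D$ by dynamic programming over its state and the current count vector $\mathbf s'$. Appending $c$ multiplies the weight by $e^{B(\mathbf s',c)}$. This is the recursion of IncrementalWFOMC2, run for only $O(L)$ steps. ∎

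### 5.2 Summing over the Sizes of the Phases

**Lemma 4.** Fix a dimension $d$, an integer $r\le d/2$, an integer matrix $M$, and a polynomial $q$ of degree at most two with polynomial-time computable coefficients. For integer vectors $\mathbf t$ and $\mathbf b\ge\mathbf 0$ with entries $n^{O(1)}$, let

$$S=\sum_{\mathbf x\in\mathbb Z^d:\ M\mathbf x=\mathbf t,\ \mathbf x\ge\mathbf b}e^{q(\mathbf x)}\prod_{j=1}^r\binom{x_{2j-1}+x_{2j}}{x_{2j}}.\tag{4}$$

Suppose that all $\mathbf x$ in the sum have entries $O(n)$. There is a fast algorithm that decides whether $S=0$, and otherwise computes $\log S$ to within $\varepsilon$.

The proof is in Appendix C. No concavity of $q$ is assumed.

### 5.3 The Algorithm

To avoid counting a walk twice, we cut it canonically. Remove its longest prefix that is an $L$-phase, then remove the next edge, which must be a letter, and repeat. This gives the unique factorization

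$$U=F_1c_1F_2\cdots c_{m-1}F_m$$

in which every $F_i$ is an $L$-phase and no $F_ic_i$ is. Since phases are closed under taking factors, $m\le C$ whenever $U$ is a concatenation of at most $C$ phases.

Let $\mathbf y_i$ be the count vector of $F_i$. The *shape* of $U$ consists of $m$, the letters $c_i$, and the vectors $\min(\mathbf y_i,L+1)$. The shape determines the endpoints $u_i,v_i$ of each $F_i$, and whether the factorization is the canonical one.

> **Algorithm 1: PhaseWFOMC**
>
> 1. Take $C$ and $L$ from Theorem 2.
> 2. Enumerate the canonical shapes with $m\le C$.
> 3. For each phase, enumerate the skeleton vectors $\mathbf s_i$ and the set of vertices with $\sigma_z=0$, and compute $K_D(u_i,v_i,\mathbf s_i)$.
> 4. For each such case, sum over the vectors $\mathbf y_i$ using Lemma 4.
> 5. Add the results and multiply by $n!$, storing all numbers by their logarithms.

**Theorem 5.** For every fixed ordered Markov sentence with fixed non-negative weights, a deterministic algorithm decides whether $\mathsf{WFOMC}(\Gamma,n,w,\bar w)$ is zero, and otherwise computes its logarithm to within $\varepsilon$, in time $(\log n+\log(1/\varepsilon))^{O(1)}$.

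*Proof.* Let $Z$ be the sum in (2), and let $Z'$ be the part contributed by walks with $m\le C$. Theorem 2 applies to each $\mathbf y$ separately, so $(1-\varepsilon)Z\le Z'\le Z$.

One shape contributes

$$\sum_{\mathbf y_1,\dots,\mathbf y_m}\exp\big(f(\mathbf y)+\operatorname{area}(\mathbf y_1,c_1,\dots,c_{m-1},\mathbf y_m)\big)\prod_i\Omega(u_i,v_i,\mathbf y_i).$$

Here $\mathbf y=\sum_i\mathbf y_i+\sum_i\boldsymbol\delta_{c_i}$, and the area is extended bilinearly to sequences of vectors. The shape and the condition $M_0\mathbf y\le\mathbf t_0$ are linear constraints on the $\mathbf y_i$.

Substitute (3) and fix the choices in step 3. There are $\ell^{O(1)}$ cases in total. Write each multinomial coefficient as a product of binomial coefficients. Introduce two new variables for each binomial coefficient, and a slack variable for each inequality.

Each case is now a product of coefficients $K_D$ times a sum of the form (4). The data $d,r,M,q$ come from a fixed finite family, since the input enters only through right-hand sides and lower bounds. Lemmas 3 and 4 evaluate every case fast.

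All terms are non-negative, so the total relative error is $O(\varepsilon)$, and a zero total is detected. Finally, Stirling's series gives $\log n!$. Rescaling $\varepsilon$ by a constant completes the proof. ∎

**Corollary 6.** Fix an ordered Markov sentence and a number of query literals. Consider a conjunction of that many ground literals about the elements at given positions of the order, and unary evidence of positive probability. The conditional probability of the conjunction can be computed fast to within a factor $1\pm\varepsilon$. The evidence is given by the number of elements that carry each combination of unary literals.

*Proof.* To mark position $i$, add a downward-closed predicate $I$ with $|I|=i$, and define its last element in $\chi$. Each query literal then becomes a clause of $\psi$.

For the evidence, add predicates $E_j$ that partition the domain, have the prescribed sizes, and imply the corresponding literals. By symmetry, this multiplies the counts with and without the query by the same multinomial coefficient. Apply Theorem 5 to both counts and divide. ∎

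**Remark 1.** With rational weights, the count is a fraction with $O(n^2)$ bits and a known denominator. Taking $\varepsilon=2^{-O(n^2)}$ determines it exactly in time polynomial in $n$.

**Remark 2.** For fixed $\varepsilon$, the running time is $o(n^\eta)$ for every $\eta>0$ and every sentence. The exponent of $\ell$ depends on the sentence, and our proof makes it large. We have not implemented the algorithm and make no claim about its practical speed.

## 6 Cardinality Constraints on Binary Predicates

When polynomial time in $n$ is allowed, cardinality constraints on any predicate are harmless [10]. This is no longer so in our setting.

**Proposition 7.** There is a fixed ordered Markov sentence with unit weights for which, after adding one input constraint $|R|=c$ on a binary predicate, it is NP-hard to decide whether the count is non-zero.

*Proof.* Given positive integers $\alpha,\beta,\gamma$ in binary, it is NP-complete to decide whether $u^2\equiv\alpha\pmod\beta$ for some integer $0<u<\gamma$ [13]. Take disjoint unary predicates $X,Y,V$ and the formula

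$$R(x,y)\Leftrightarrow\big(X(x)\land X(y)\big)\lor\big(V(x)\land Y(y)\big).$$

Put $c=\alpha+\beta\gamma^2$ and $n=\beta+\gamma+c$. Require $0<|X|<\gamma$, $|V|=\beta$ and $|R|=c$. Since $|R|=|X|^2+\beta|Y|$, a model exists exactly when the congruence has a solution in the required range. ∎

## 7 Conclusion

Inference in two-variable Markov logic over ordered domains with predecessor relations takes time polynomial in the logarithm of the domain size and in the number of bits requested. The proof has two parts: typical models have a bounded number of phases, and the total weight of such models can be evaluated by summation in fixed dimension. Open questions are whether existential quantifiers over arbitrary binary predicates can be added, and whether the phase structure can speed up practical solvers.

## References

[1] C. Ari and R. Hildebrand. Bounded integer quadratic programming through parallelepiped covers and discrete convic optimization. arXiv:2609.17889, 2026.

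[2] A. Barvinok. A polynomial time algorithm for counting integral points in polyhedra when the dimension is fixed. *Math. Oper. Res.* 19, 1994.

[3] P. Beame, G. Van den Broeck, E. Gribkoff and D. Suciu. Symmetric weighted first-order model counting. *PODS*, 2015.

[4] C. Bodart. Membership problems in nilpotent groups. arXiv:2401.15504.

[5] J. R. Büchi. Weak second-order arithmetic and finite automata. *Z. Math. Logik Grundlagen Math.* 6, 1960.

[6] J. De Loera, R. Hemmecke, M. Köppe and R. Weismantel. Integer polynomial optimization in fixed dimension. *Math. Oper. Res.* 31, 2006.

[7] J.-P. Doignon. Convexity in cristallographical lattices. *J. Geom.* 3, 1973.

[8] M. Evans, Y. Kafri, H. Koduvely and D. Mukamel. Phase separation in one-dimensional driven diffusive systems. *Phys. Rev. Lett.* 80, 1998.

[9] J.-J. Hébrard. An algorithm for distinguishing efficiently bit-strings by their subsequences. *Theoret. Comput. Sci.* 82, 1991.

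[10] O. Kuželka. Weighted first-order model counting in the two-variable fragment with counting quantifiers. *JAIR* 70, 2021.

[11] H. W. Lenstra. Integer programming with a fixed number of variables. *Math. Oper. Res.* 8, 1983.

[12] D. Lokshtanov. Parameterized integer quadratic programming: variables and coefficients. arXiv:1511.00310, 2015.

[13] K. Manders and L. Adleman. NP-complete decision problems for binary quadratics. *JCSS* 16, 1978.

[14] F. Johansson. Rigorous high-precision computation of the Hurwitz zeta function and its derivatives. *Numer. Algorithms* 69, 2015.

[15] Q. Meng, J. Tóth, Y. Wang, Y. Wang and O. Kuželka. A more practical algorithm for weighted first-order model counting with linear order axiom. *ECAI*, 2024.

[16] M. Richardson and P. Domingos. Markov logic networks. *Mach. Learn.* 62, 2006.

[17] J. Tóth and O. Kuželka. Lifted inference with linear order axiom. *AAAI*, 2023.

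[18] J. Tóth, Q. Kuang, K. Zou, V. Kůla, Y. Wang, Y. Wang and O. Kuželka. Weighted first-order model counting over ordered domains. arXiv:2608.10877, 2026.

[19] T. van Aardenne-Ehrenfest and N. G. de Bruijn. Circuits and trees in oriented linear graphs. *Simon Stevin* 28, 1951.

[20] G. Van den Broeck. On the completeness of first-order knowledge compilation for lifted probabilistic inference. *NIPS*, 2011.

[21] G. Van den Broeck, W. Meert and A. Darwiche. Skolemization for weighted first-order model counting. *KR*, 2014.

[22] P. Whittle. Some distribution and moment formulae for the Markov chain. *J. R. Stat. Soc. B* 17, 1955.

[23] K. Zou, J. Mai, Y. Zhang, Y. Wang, O. Kuželka, Y. Wang and Y. Chang. Faster lifting for ordered domains with predecessor relations. *ECAI*, 2025. arXiv:2507.19182.

## Appendix A: Encoding of Models as Walks

We prove Proposition 1.

**From cells to a regular language.** Put $r_{ij}=\widehat r_{ij}$ if this number is positive, and $r_{ij}=1$ otherwise. Annotate each position $b$ with

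- the cells at positions $b-k,\dots,b$, where these exist;
- the cells at positions $1,\dots,k$;
- the numbers $\min(b,k+1)$ and $\min(n-b,k+1)$.

The annotation determines $\rho_{ab}$ for every near pair $a<b$. It therefore determines

$$\omega_b=\widehat w_{\tau_b}\prod_{a<b\text{ near}}\rho_{ab}/r_{\tau_a\tau_b}.$$

Consider the correctly annotated words that satisfy $\chi$, have all $\omega_b>0$, and have $\widehat r_{\tau_a\tau_b}>0$ on all pairs that are not near. They form an MSO-definable, hence regular, language. Those that also satisfy $\mathcal C$ correspond bijectively to the non-zero terms of (1). The term of such a word is $\prod_b\omega_b\prod_{a<b}r_{\tau_a\tau_b}$.

**Unfolding.** Take a deterministic automaton for this language whose initial state has no incoming transition. Add an *end transition* from each accepting state to the initial state.

The vertices of our tree are the simple paths from the initial state. A transition from the last state of a path gives a tree edge if its target is not on the path. Otherwise it gives a back edge to the prefix that ends at the target. Accepted words of length $n$ correspond bijectively to closed walks at $o$ that have $n+1$ edges and use exactly one end transition.

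Let $\pi(v)$ be the indicator vector of the tree path from $o$ to $v$. Identify $\gamma_c$ with its indicator vector, and put $\gamma_e=0$ for tree edges. Every edge $e$ from $u$ to $v$ satisfies $\boldsymbol\delta_e=\gamma_e+\pi(v)-\pi(u)$. So the walks in the class $(u,v,\mathbf y)$ have edge counts

$$\boldsymbol\kappa=\sum_cy_c\gamma_c+\pi(v)-\pi(u).\tag{5}$$

For closed walks, the length, the number of end transitions and the constraints $\mathcal C$ are thus linear in $\mathbf y$. This gives $M_0$ and $\mathbf t_0$.

**The weight.** Let $A$ be the bilinear form on edges given by $\log r$ of their cells, with value zero on end transitions. Take a closed walk at $o$ with edges $e_j$ and vertices $v_j$, and put $Y_j=\sum_{i\le j}\gamma_{e_i}$. Then

$$\sum_{i<j}A(e_i,e_j)=\sum_jA(\pi(v_{j-1}),e_j)+\sum_jA(Y_{j-1},\gamma_{e_j})+\sum_jA\big(Y_{j-1},\pi(v_j)-\pi(v_{j-1})\big).$$

Since $\pi(o)=0$, summation by parts turns the last sum into $-\sum_jA(\gamma_{e_j},\pi(v_j))$. The first and last sums, like $\sum_b\log\omega_b$, are therefore linear in the edge counts, and so in $\mathbf y$.

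The middle sum equals $\sum_{i<j}A(\gamma_{c_i},\gamma_{c_j})$, taken over the letters of the walk. Split the form $(c,d)\mapsto A(\gamma_c,\gamma_d)$ into its symmetric part and its antisymmetric part $B$. The former contributes a quadratic polynomial in $\mathbf y$, and the latter contributes the area. ∎

## Appendix B: Proof of Theorem 2

Fix a feasible class with $|\mathbf y|\le n+1$, and draw a walk $U$ from it with probability proportional to its weight. All walks below have $O(n)$ edges.

### B.1 Entropy and Replacement

For a real vector $\mathbf z\ge\mathbf 0$, let $\boldsymbol\kappa=\sum_cz_c\gamma_c$, and let $\kappa_v$ be the sum of $\kappa_e$ over the edges leaving $v$. Define

$$H(\mathbf z)=\sum_v\kappa_v\log\kappa_v-\sum_e\kappa_e\log\kappa_e.$$

**Lemma 8.** For non-negative vectors with entries $O(n)$, the following hold.

- (a) Feasibility of $(u,v,\mathbf z)$ depends only on $u$, $v$ and $\min(\mathbf z,2)$.
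- (b) A feasible class contains $e^{H(\mathbf z)\pm O(\log n)}$ walks.
- (c) $H$ is homogeneous of degree one, and $|H(\mathbf z)-H(\mathbf z')|=O((1+|\mathbf z-\mathbf z'|)\log n)$.
- (d) If $\mathbf z\pm\mathbf d\ge\mathbf 0$, then $H(\mathbf z+\mathbf d)+H(\mathbf z-\mathbf d)\ge2H(\mathbf z)-O(|\mathbf d|)$.

*Proof.* By Euler's theorem, a class is feasible exactly when the vector (5) is non-negative and its support, together with $u$, is connected. The signs of the entries of (5) depend only on $u$, $v$ and $\min(\mathbf z,2)$. This proves (a).

A walk is determined by the sequence of its exits from each vertex. This bounds the size of the class by a product of multinomial coefficients. Conversely, take one walk, keep its last exit from each vertex, and permute the other exits arbitrarily. The result again describes a walk of the class [19, 22]. The two bounds differ by a factor $n^{O(1)}$, and Stirling's formula gives (b).

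Part (c) follows from the definition. For (d), the second difference of $x\log x$ with step $0\le t\le x$ lies between $0$ and $2t$. ∎

Suppose that $m$ disjoint factors of a walk are marked. Write the walk as its sequence of letters, with a single vector $\mathbf z_i$ in place of the $i$-th marked factor. Define

$$\Phi(\mathbf z_1,\dots,\mathbf z_m)=\sum_iH(\mathbf z_i)+\text{the area of this sequence}.$$

**Lemma 9 (replacement).** Let $L\ge\ell$, and let $\mathcal X,\mathcal Y$ be events. Suppose that in every $U\in\mathcal X$ we can mark at most $m$ disjoint $L$-phases, of classes $(u_i,v_i,\mathbf y_i)$, and choose feasible $L$-tame classes $(u_i,v_i,\mathbf y_i')$, such that

1. $\sum_i\mathbf y_i'=\sum_i\mathbf y_i$;
2. $\Phi(\mathbf y_1',\dots)\ge\Phi(\mathbf y_1,\dots)+G$;
3. replacing the marked factors by any walks of the new classes gives a member of $\mathcal Y$.

Then $\Pr[\mathcal X]\le e^{-G+O(mL^2)}\Pr[\mathcal Y]$.

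*Proof.* A *pattern* consists of the unmarked parts of a walk and the classes of the marked factors. An $L$-phase has area $O(L^2)$. By Lemma 8(b), the walks that match a pattern therefore have total weight $e^{\Phi\pm O(mL^2)}$.

The chosen old patterns cover $\mathcal X$. Fix one new pattern for each of them. Its walks lie in $\mathcal Y$, and their weight is at least $e^{G-O(mL^2)}$ times the weight of the old pattern.

A walk in $\mathcal Y$ arises from at most $n^{O(m)}$ old patterns, since the old pattern is determined by that walk, the cut points and the vectors $\mathbf y_i$. Summing over the old patterns proves the bound. ∎

### B.2 Alternations Are Unlikely

The *surplus* of a letter $c$ in a factor with count vector $\mathbf z$ is $\max(z_c-2,0)$.

An *$(m,L,s,t)$-alternation* consists of non-commuting letters $c,a$ and at most $m$ disjoint factors that are $L$-phases, divided from left to right into four groups. The total surplus of $c$ must be at least $s$ in each of groups 1 and 3. The total surplus of $a$ must be at least $t$ in each of groups 2 and 4.

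**Lemma 10.** There are constants $\beta>0$ and $s_0$ such that, for $s,t\ge s_0$ and $L\ge\ell$, the walk $U$ has an $(m,L,s,t)$-alternation with probability at most $e^{-\beta st+O(mL^2)}$.

*Proof.* Let $\beta$ be the least non-zero value of $|B(c,a)|$ over all pairs of letters. Given an alternation, let $\sigma$ be the sign of its $B(c,a)$.

For each factor, choose an integer multiple $\mathbf d_i$ of $\boldsymbol\delta_c$ (in groups 1 and 3) or of $\boldsymbol\delta_a$ (in groups 2 and 4), of size at most the corresponding surplus. Choose them with a common sign within each group, so that the four group sums are

$$s\boldsymbol\delta_c,\qquad\sigma t\boldsymbol\delta_a,\qquad-s\boldsymbol\delta_c,\qquad-\sigma t\boldsymbol\delta_a.$$

The vectors $\mathbf y_i\pm\mathbf d_i$ are $2L$-tame, and they are feasible by Lemma 8(a). Averaged over the two global signs, the linear terms of the area cancel, and the area increases by

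$$\sum_{i<j}B(\mathbf d_i,\mathbf d_j)=2st\,|B(c,a)|.$$

By Lemma 8(d), the entropy decreases on average by at most $O(s+t)$. For large $s_0$, one of the two signs therefore increases $\Phi$ by at least $\beta st$. Apply Lemma 9 with $\mathcal Y$ the whole class. ∎

### B.3 The Induction

We use induction on the size of the support $J$ of $\mathbf y$. If the letters of $J$ commute pairwise, then $U$ is a single phase. Assume that they do not.

**Step 1: arches and pieces.** Condition on the position and class of a factor, and on the walk outside it. The factor is then distributed in proportion to its own weight, because the rest of the area depends only on its count vector.

Apply the induction hypothesis with accuracy $\varepsilon/O(n^2)$, and take a union bound over positions. We obtain a constant $C_0$ and a bound $L_0$ with $\ell\le L_0=\ell^{O(1)}$ such that, with probability at least $1-\varepsilon/4$:

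(R1) every factor that omits a letter of $J$ is a concatenation of at most $C_0$ $L_0$-phases.

Repeatedly cut off the shortest prefix that contains all letters of $J$. This writes $U$ as a sequence of *arches* followed by a remainder. The remainder omits a letter, and so does each arch without its last edge. Under (R1), each arch splits into at most $C_0+1$ $L_0$-phases. Fix such a splitting and call its parts *pieces*.

Let $L_1$ be a sufficiently large constant multiple of $L_0$. By Lemma 10, with probability at least $1-\varepsilon/4$:

(R2) $U$ has no $(4,L_0,L_1-1,L_1-1)$-alternation.

Call $U$ *regular* if (R1) and (R2) hold. Call a letter *heavy* in a piece if it occurs there more than $L_1$ times. A *block* is a run of three arches, and a *bundle* is a run of $R=2^{|J|}(|J|+3)$ blocks.

**Step 2: emptying a block.**

*Claim.* In any bundle of a regular walk, the count vectors of the pieces can be changed so that one block has no heavy letter in any piece. The change preserves the sum of the vectors, and the support, feasibility and $L_0$-tameness of each. It decreases $\Phi$ by at most $O(L_1\ell)$.

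To prove this, assign to each block the set of letters that are heavy in at least one of its pieces. Some $|J|+3$ blocks receive the same set $D$. The letters of $D$ commute pairwise, since otherwise one piece from each of four blocks would violate (R2). If $D$ is empty, there is nothing to do.

Otherwise, for a piece $P$ of these blocks, let $\mathbf h_P$ record the surpluses of the letters heavy in $P$, with zeros elsewhere. Let $\mathbf h^{(i)}$ be the sum of the $\mathbf h_P$ over the $i$-th of these blocks. There are more than $|J|$ such sums, so there is a non-trivial relation

$$\sum_i\alpha_i\mathbf h^{(i)}=\mathbf 0.$$

The sums are non-negative and non-zero, so the $\alpha_i$ take both signs. For a piece $P$ in block $i$, put

$$\mathbf y_P(\theta)=\mathbf y_P+\theta\alpha_i\mathbf h_P.$$

Here $\theta$ ranges over the bounded interval on which all $1+\theta\alpha_i\ge0$. The sum of the vectors does not depend on $\theta$.

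Only counts of the pairwise commuting letters in $D$ vary, so the area is affine in $\theta$. The entries of $\mathbf y_P(\theta)-(1+\theta\alpha_i)\mathbf h_P=\mathbf y_P-\mathbf h_P$ are at most $L_1$. Hence, by Lemma 8(c),

$$H(\mathbf y_P(\theta))=(1+\theta\alpha_i)H(\mathbf h_P)\pm O(L_1\ell).$$

So $\Phi$ is within $O(L_1\ell)$ of an affine function of $\theta$. At one of the two endpoints, it has decreased by at most $O(L_1\ell)$. At that endpoint some $1+\theta\alpha_i$ vanishes, and all heavy counts in block $i$ have become $2$.

It remains to round. Consider the polytope in which each count lies between its floor and its ceiling and each letter keeps its total. Its vertices are integral, and the area is affine on it. We can therefore round without decreasing the area, at a cost of $O(\ell)$ in entropy.

Every changed count was larger than $L_1\ge L_0$ and is still at least $2$. So supports, feasibility and tameness are preserved. This proves the claim.

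After any replacement by walks of the new classes, the emptied block contains each letter at most $L_2=3(C_0+1)L_1$ times, so it is an $L_2$-phase. It also contains each letter of $J$ at least three times, once for each of its original arches. Thus it has surplus at least $1$ for every letter of $J$.

We can empty one block in each of $g$ disjoint bundles, one bundle after another. This marks $O(g)$ pieces and costs a factor $e^{O(gL_1^2)}$ in Lemma 9.

**Step 3: there are few arches.** Let $s$ be a large constant multiple of $L_1^2$. Suppose that $U$ is regular and has at least $12Rs$ arches. It then has $4s$ disjoint bundles. Emptying a block in each produces a $(4s,L_2,s,s)$-alternation, for any non-commuting pair in $J$. By Lemmas 9 and 10, this case has probability at most

$$\exp\big(O(sL_1^2)-\beta s^2\big)\le\varepsilon/4.$$

**Step 4: only a constant number of arches are wild.** Let $t$ be a large constant multiple of $L_1^2$. Call an arch *wild* if one of its pieces has surplus at least $t$ for a letter that fails to commute with some letter of $J$.

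Suppose that $U$ is regular and has at least $|J|(6Rs_0+2)$ wild arches. Then one letter $a$ witnesses wildness in $6Rs_0+2$ of them. So $U$ contains, disjointly and in this order,

- $s_0$ bundles,
- a piece with surplus at least $t$ for $a$,
- another $s_0$ bundles,
- another such piece.

Choose $c\in J$ that does not commute with $a$. Emptying a block in each bundle produces a $(2s_0+2,L_2,s_0,t)$-alternation. By Lemmas 9 and 10, this case has probability at most

$$\exp\big(O(L_1^2)-\beta s_0t\big)\le\varepsilon/4.$$

**Step 5: conclusion.** With probability at least $1-\varepsilon$, the walk is regular, has fewer than $12Rs$ arches, and has $O(1)$ wild arches. In a run of non-wild arches, a letter that fails to commute with some letter of $J$ occurs at most

$$L=12Rs\,(C_0+1)(t+1)=\ell^{O(1)}$$

times. Each maximal such run is therefore an $L$-phase, and there are $O(1)$ of them. The wild arches and the remainder contribute $O(1)$ further phases. ∎

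## Appendix C: Proof of Lemma 4

Integer linear programming decides whether the sum is empty. Let $g(\mathbf x)$ be the logarithm of the summand, and let $q_2$ be the quadratic part of $q$. The sum has $n^{O(1)}$ terms. It suffices to achieve relative error $O(\varepsilon)$.

**Step 1: reduction to concave $q$.** Suppose that $q_2$ is positive somewhere on $\ker M$. Then it is positive at a fixed integer vector $\mathbf v\in\ker M$. Let $T$ be a large constant multiple of $\ell$.

If $x_i\ge b_i+T|v_i|$ for all $i$, then both points $\mathbf x\pm T\mathbf v$ occur in the sum, and

$$\tfrac12\big(g(\mathbf x+T\mathbf v)+g(\mathbf x-T\mathbf v)\big)-g(\mathbf x)\ge T^2q_2(\mathbf v)-O(T\log n).$$

Together, these points $\mathbf x$ contribute at most an $\varepsilon$ fraction of $S$, and we discard them.

Classify the remaining points by the first index $i$ with $x_i<b_i+T|v_i|$ and by the value of $x_i$. This gives $O(\ell)$ sums of the form (4). In each, the new equation for $x_i$ lowers the dimension of the kernel, since $v_i\ne0$. After at most $d$ rounds, we have $\ell^{O(1)}$ sums in which $q_2\le0$ on $\ker M$. The matrices involved belong to a fixed finite family.

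**Step 2: coordinates that measure curvature.** Split the range of each variable into $\{0\}$ and the intervals $[a,2a-1]$, with $a$ a power of two. Treat each of the $\ell^{O(1)}$ boxes separately, and let $P$ be the polytope of real solutions in the box. Binomial coefficients with an argument fixed to zero can be dropped.

In $g$, replace the logarithm of each remaining binomial coefficient by

$$(x_1+x_2)\log(x_1+x_2)-x_1\log x_1-x_2\log x_2.$$

The resulting function $\widehat g$ differs from $g$ by $O(\log n)$ at integer points. For $\mathbf x,\mathbf x'\in P$, put

$$\Delta(\mathbf x',\mathbf x)=\widehat g(\mathbf x)+\nabla\widehat g(\mathbf x)\cdot(\mathbf x'-\mathbf x)-\widehat g(\mathbf x').$$

We construct a map $\varphi$ from $P$ to a space of fixed dimension such that, for constants $c_1,c_2>0$,

$$c_1\|\varphi(\mathbf x)-\varphi(\mathbf x')\|^2-1\le\Delta(\mathbf x',\mathbf x)\le c_2\|\varphi(\mathbf x)-\varphi(\mathbf x')\|^2+1.\tag{6}$$

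The polynomial $q$ contributes $-q_2(\mathbf x'-\mathbf x)$ to $\Delta$. On $\ker M$, the form $-q_2$ is a sum of squares of fixed linear forms. Rational approximations of these forms with $O(\log n)$ bits are the first coordinates of $\varphi$.

Next take a binomial term with $x_1\in[a_1,2a_1]$ and $x_2\in[a_2,2a_2]$, where $a_1\le a_2$ by symmetry. It equals $x_2h(z)$, with $z=x_1/x_2$ and $h(z)=(1+z)\log(1+z)-z\log z$. Its contribution to $\Delta$ is

$$x_2'\big(h(z)+h'(z)(z'-z)-h(z')\big).$$

Since $h''(z)=-1/(z(1+z))$, this is within constant factors of $(a_2^2/a_1)(z'-z)^2$. We add $a_2z/\lceil\sqrt{a_1}\rceil$ as a coordinate of $\varphi$. This establishes (6).

**Step 3: locating the significant points.** Let $g^*$ be the maximum of $\widehat g$ over the integer points of $P$. Choose $E=O(\ell)$, with $E\ge4$, so that the points with $\widehat g<g^*-E$ contribute at most an $\varepsilon$ fraction of the sum over $P$. Call the other points *significant*.

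A *tile* of side $\rho\ge1$ is the set of integer points of $P$ that $\varphi$ maps into one half-open dyadic cube of side $\rho$. Each coordinate of $\varphi$ is linear or a ratio of linear forms with positive denominator. So a tile is described by rational linear inequalities.

Using integer linear programming, find a point of the tile, if there is one. Let $\Lambda$ be a rational approximation of the tangent function of $\widehat g$ at that point, and compute the maximum $\mu$ of $\Lambda$ on the tile. By (6), $|\widehat g-\Lambda|\le c_3\rho^2$ on the tile, for a constant $c_3$.

Start with a side $\rho=(n\ell)^{O(1)}$ such that $\rho^2>E$ and $O(1)$ tiles cover all points. In each round, let $\mu^*$ be the largest value of $\mu$, and discard the tiles with

$$\mu<\mu^*-E-2c_3\rho^2.$$

If $\rho^2>E$, subdivide the remaining tiles into tiles of side $\rho/2$ and repeat. There are $O(\ell)$ rounds. No significant point is ever discarded, and $|\mu^*-g^*|\le c_3\rho^2$ throughout.

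We claim that only $O(1)$ tiles survive each round. Since $\rho^2\ge E/4$, each survivor contains a point with $\widehat g\ge g^*-O(\rho^2)$. If two such points $\mathbf x,\mathbf x'$ are congruent modulo $2$, their midpoint $\mathbf m$ is an integer point of $P$. Hence

$$\Delta(\mathbf x,\mathbf m)+\Delta(\mathbf x',\mathbf m)=2\widehat g(\mathbf m)-\widehat g(\mathbf x)-\widehat g(\mathbf x')=O(\rho^2).$$

By (6), $\|\varphi(\mathbf x)-\varphi(\mathbf x')\|=O(\rho)$. Each of the $2^d$ parity classes therefore accounts for $O(1)$ survivors, which proves the claim.

At the end, $\rho^2=O(\ell)$. Intersect each survivor with the half-space $\Lambda\ge\mu^*-E-2c_3\rho^2$. We obtain $O(1)$ rational polytopes with disjoint sets of integer points. They contain all significant points, and $|g-\mu^*|=O(\ell)$ at each of their integer points.

**Step 4: summation.** Every remaining factorial in (4) has its argument in some interval $[a,2a]$ with $a\ge1$. Expand $\log x!$, continued by the gamma function, around $3a/2$. For $j\ge2$, the $j$-th Taylor coefficient is

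$$\frac{(-1)^j}{j}\sum_{i\ge1}\Big(\frac{3a}{2}+i\Big)^{-j}.$$

So the $j$-th term is $O(a\,3^{-j})$ on the interval. All coefficients needed can be computed fast by Euler–Maclaurin summation (see [14]). We thus obtain a rational polynomial $\widetilde g$ of degree $O(\ell)$ that is within $\varepsilon$ of $g$ at the integer points of the box.

On the integer points of our polytopes, $|\widetilde g-\mu^*|=O(\ell)$. Substitute $\widetilde g-\mu^*$ into the Taylor polynomial of the exponential function of degree $O(\ell)$. The result is a rational polynomial of degree $O(\ell^2)$ that equals $e^{g-\mu^*}$ there up to a factor $1\pm O(\varepsilon)$.

By Section 3.4, its sum over the integer points of each polytope can be computed exactly and fast. Multiplying by $e^{\mu^*}$ and adding over all boxes and all sums from Step 1 gives $S$ up to a factor $1\pm O(\varepsilon)$. ∎
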